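# A tight conditional lower bound for linear separators of least squared error

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $n$ red and blue points in $\mathbb{R}^d$, the MinSum² problem asks for a hyperplane that minimizes the sum of the squared distances to the points it misclassifies. Aronov et al. solve it in $O(n^d)$ time by examining every bipartition induced by a hyperplane. We prove that, under the Strong Exponential Time Hypothesis, the exponent $d$ is optimal for every fixed $d\ge 2$. The bound holds for unweighted points in general position with $O(\log n)$-bit integer coordinates, even if a sufficiently small inverse-polynomial relative error is allowed. We prove the same bound for the sum of the $p$-th powers of the distances, for every rational $p$ with $4/3<p<2$.

## 1 Introduction

Let $R$ and $B$ be sets of red and blue points in $\mathbb{R}^d$, with $n$ points in total. An oriented hyperplane $H=\{x:\langle u,x\rangle=b\}$ *misclassifies* a red point $x$ if $\langle u,x\rangle>b$, and a blue point $x$ if $\langle u,x\rangle<b$. Let $\Xi$ be the set of misclassified points. The cost of $H$ is
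$$s(H)=\sum_{x\in\Xi}\operatorname{dist}(x,H)^p,$$
where distances are Euclidean, and opt denotes the minimum cost. We distinguish three cases.

1. $p=1$: the MinSum criterion.
2. $p=2$: the MinSum² criterion.
3. $1<p<2$: the MinSum$^p$ criterion.

Aronov, Garijo, Núñez-Rodríguez, Rappaport, Seara and Urrutia [2] studied the first two. For MinSum they confine the search to one level of the dual arrangement, and obtain expected times $O(n^{4/3})$ for $d=2$ and $O(n^{5/2}\log^6 n)$ for $d=3$. For MinSum² they give a linear-time algorithm on the line, but for $d\ge2$ they visit the whole arrangement in $O(n^d)$ time. This leaves the question of whether the exhaustive search is necessary.

The closest lower bounds we know concern other objectives. Munteanu, Omlor and Phillips [10] show that minimizing $|\Xi|$ needs essentially $n^d$ time under the affine degeneracy conjecture. Knauer, König and Werner [9] show that norm maximization over polytopes is W[1]-hard with respect to the dimension. We know of no earlier lower bound of the form $n^{1+c}$ for MinSum². A reduction from 3SUM would not settle even the planar case, since 3SUM now has a truly subquadratic algorithm [1].

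We use the Strong Exponential Time Hypothesis (SETH) [8]: for every $c>0$ there is a $k$ such that $k$-SAT on $v$ variables cannot be solved in $O(2^{(1-c)v})$ time. Our model is the word RAM. The results also apply to randomized algorithms if SETH is assumed for them.

**Theorem 1.1.** *Fix $d\ge2$ and a rational $p$ with $4/3<p\le2$. There is a constant $C=C(d,p)$ for which the following holds under SETH. For no $\eta>0$ can opt be approximated within a factor $1+n^{-C}$ in $O(n^{d-\eta})$ time, even for $n$ points in general position with integer coordinates of absolute value at most $n^C$.*

Thus, under SETH, the MinSum² algorithm of [2] has the optimal exponent in every dimension. In the plane and in space, squaring the distances makes the problem polynomially harder.

The main obstacle is convexity. For a fixed normal the cost is convex in the offset, so only $d-1$ parameters seem available for encoding choices. Moreover, every point has unit weight. We construct $\Omega(n^{1-\varepsilon})$ narrow *valleys*, for any fixed $\varepsilon>0$. Along a valley, a tiny rotation of the normal moves the best offset through a whole interval while the cost stays essentially constant. The offset then acts as a $d$-th free parameter, and shallow *dips* in the valleys test the clauses of a formula.

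Section 2 contains the parts common to all exponents. Section 3 treats $p=2$, and Section 4 treats $4/3<p<2$.

## 2 From formulas to point sets

Fix $d$, $p$, a clause width $k\ge3$, and $0<\varepsilon\le1$. Constants in $O(\cdot)$ may depend on all four. The reduction has a size parameter $N$, which we assume large. A number is *moderate* if its absolute value is at most $N^c$, where $c$ depends only on $d$ and $p$. We write $t_+=\max(t,0)$, $\|t\|$ for the distance from a real $t$ to the nearest integer, and $\square=[-2N,2N]^{d-1}$.

### 2.1 Formulas

We first pack an assignment into $d$ numbers. Chinese remaindering has been used to lower the dimension in SETH-based reductions by Williams [12] and Chen [4], and related arithmetic problems are studied in [7]. Our contribution is the geometric realization that follows this step.

**Lemma 2.1.** *Fix a rational $0<\rho\le1$. From a $k$-CNF formula with $v$ variables one can compute, in $N^{1+\varepsilon}v^{O(1)}$ time:*

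- *integers $N=\Theta(2^{v/d})$ and $M\le N^\varepsilon$, with $M\to\infty$, and a number $\delta=\Theta(1/(NM^3))$;*
- *vectors $x_1,\dots,x_T\in\mathbb{Q}^{d-1}$, with $T=O(1)$, $\sum_j x_j=0$, and $|\langle x_j,a\rangle|\le\rho$ for $a\in\square$;*
- *sets $A_1,\dots,A_T\subset[0,\rho/4]$, each of $O(NM)$ numbers at mutual distance at least $8\delta$.*

*They have the following properties.*

(i) *If the formula is satisfiable, there are $a\in\{0,\dots,N\}^{d-1}$ and $\xi\in[0,\rho/4]$ with $\xi+\langle x_j,a\rangle\in A_j$ for all $j$.*

(ii) *If it is not, then for all real $a,\xi$ there is a $j$ with $\operatorname{dist}(\xi+\langle x_j,a\rangle,A_j)>\delta$.*

*Proof.* Let $g=\lceil k/\varepsilon\rceil$ and $m=\lceil v/(dg)\rceil$. Split the variables into $dg$ groups of size at most $m$, and give $g$ groups to each coordinate of $\mathbb{Z}^d$. Give the groups distinct primes $q_G\in[2^m,2^{m+1}]$. For each group $G$, fix a map from the residues modulo $q_G$ onto the assignments of $G$. Put $N=2^{(m+1)g}$ and $M=2^{(m+1)k}$.

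Every $z\in\mathbb{Z}^d$ now encodes an assignment: a group $G$ of coordinate $i$ is read from $z_i \bmod q_G$. By the Chinese remainder theorem, every assignment is encoded by some $z\in\{0,\dots,N\}^d$.

For each set $\mathcal S$ of $k$ groups define $L(z)=\sum_i c_iz_i$, where $c_i$ is the product of the primes of those groups in $\mathcal S$ that do not belong to coordinate $i$. Then $1\le c_i\le M$. If $G\in\mathcal S$ belongs to coordinate $i$, then $L(z)\equiv c_iz_i \pmod{q_G}$ and $c_i$ is invertible modulo $q_G$. So $L(z)$ determines the assignment of all groups in $\mathcal S$. Call an integer in $[0,dNM]$ *allowed* for $L$ if the assignment it determines satisfies all clauses contained in these groups. Add the forms $z_d$ and $z_i+z_d$ for $i<d$, and allow all integers in $[0,dNM]$ for them. Call the resulting forms $L_1,\dots,L_T$.

A satisfying assignment gives a $z\in\{0,\dots,N\}^d$ at which all values are allowed. Conversely, suppose that at $z\in\mathbb{R}^d$ every form is within $\delta_0=1/(4dM)$ of an allowed value. The added forms show that $z$ is within $2\delta_0$, in each coordinate, of some $z^*\in\mathbb{Z}^d$. Each integer $L_j(z^*)$ is then within $\frac12+\delta_0<1$ of an allowed value. It is therefore allowed, and $z^*$ encodes a satisfying assignment.

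It remains to change coordinates. Let $c_{j,d}\in[1,M]$ be the last coefficient of $L_j$, and let $\Gamma=4dNM/\rho$. Divide $L_j$ and its allowed values by $c_{j,d}\Gamma$, and call the resulting set $A_j$. Let $a=(z_1,\dots,z_{d-1})$, and let $\xi$ be the average of the scaled forms. The $j$-th scaled form is then $\xi+\langle x_j,a\rangle$, where $\sum_jx_j=0$ and the entries of $x_j$ are at most $M/\Gamma$ in absolute value. The claims hold with $\delta=\delta_0/(M\Gamma)$. ∎

### 2.2 Point sets

A *term* is a function $(\ell(a)\pm b)_+^p$ of $(a,b)\in\mathbb{R}^{d-1}\times\mathbb{R}$, where $\ell$ is affine. Consider the hyperplane $\{(x,y):\langle a,x\rangle+y=b\}$. A red point $(x,y)$ gives the term $(\langle a,x\rangle+y-b)_+^p$, and a blue point gives $(b-\langle a,x\rangle-y)_+^p$. Hence a sum $F$ of terms is the same thing as a multiset of colored points, and the cost of this hyperplane is
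$$F(a,b)\,/\,(1+|a|^2)^{p/2}.$$
Terms may be repeated, but they carry no weights. We write $P_L(b)=(L+b)_+^p+(L-b)_+^p$.

Let $F$ be a sum of at least $N$ terms, $Q(a)$ a convex quadratic polynomial, and $e>0$. Assume that the number of terms, all coefficients, and $1/e$ are moderate. If $p=2$, assume also that $F$ contains the two terms of $P_2$. We say that $(F,Q,e)$ *represents* a formula if:

- when the formula is satisfiable, $F-Q\le-e$ at some point of $[-1,N+1]^{d-1}\times[-2,2]$;
- when it is not, $F-Q\ge0$ on $\square\times\mathbb{R}$.

The next lemma uses the Euclidean normalization to perform the subtraction of $Q$.

**Lemma 2.2.** *A representation with $n$ terms can be converted, in $n\log^{O(1)}N$ time, into a threshold $\theta>0$ and $n+O(1)$ colored points in general position with moderate integer coordinates. If the formula is satisfiable then $\mathrm{opt}\le\theta$. Otherwise $\mathrm{opt}\ge(1+N^{-c})\theta$, where $c=c(d,p)$.*

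*Proof.* Write $Q(a)+e|a|^2/(40dN^2)=|Ga+w|^2+c_0$, where the entries of $G$, $G^{-1}$ and $w$, and the number $c_0$, are moderate. The added summand is at most $e/10$ on $\square$. For a large moderate $\lambda$ put
$$\sigma=\sqrt{2/(p\lambda)},\qquad \Lambda(a)=\lambda\,(1+\sigma^2|Ga+w|^2)^{p/2}.$$
Since $\Lambda=\lambda+|Ga+w|^2+O(|Ga+w|^4/\lambda)$, on $\square$ we have
$$|\Lambda-Q-(\lambda-c_0)|\le e/5,\qquad \lambda\le\Lambda\le1.1\lambda .$$

Next we add the constant $\lambda-c_0$ to $F$. If $p<2$, add $P_L$ with $2L^p=\lambda-c_0$. If $p=2$, replace $P_2$ by $P_L$ with $2L^2-8=\lambda-c_0$. In both cases $F$ grows by at least $\lambda-c_0$ everywhere. For $|b|\le2$ the excess is $O(L^{p-2})\le e/10$ in the first case and zero in the second.

Finally, add the terms $(\Omega(\pm a_i-3N/2)\pm b)_+^p$ for all $i$ and all signs, where $\Omega$ is large and moderate. They vanish on $[-1,N+1]^{d-1}\times[-2,2]$. Call the resulting sum $F^*$. Express its terms in the variables $a'=\sigma(Ga+w)$ and $b$, and read them as points.

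The hyperplane with parameters $(a',b)$ has cost $\lambda F^*(a,b)/\Lambda(a)$. If the formula is satisfiable, one of these costs is at most $\lambda-0.6e$. If it is not, all those with $a\in\square$ are at least $\lambda-0.2e$.

Consider any remaining oriented hyperplane. Write its unit normal as $(\sigma(G\hat a+\tau w),\tau)$, so that $\tau\le0$ or $|\hat a|_\infty>2N\tau$. In either case
$$|\hat a|_\infty-3N\tau/2\ \ge\ \tfrac14\max(|\hat a|_\infty,|\tau|).$$
The right side has a moderate reciprocal, independent of $\Omega$, because the normal has length one. Whatever the offset, the last points added contribute at least $\Omega^p(|\hat a|_\infty-3N\tau/2)^p$. For large $\Omega$ this exceeds $\lambda$.

Moving every point by at most $r$ changes $s(H)^{1/p}$ by $O(nr)$, for every $H$. Let $q=O(n)$ be a prime larger than the number of points. Scale by a large moderate factor, and move the $i$-th point by $O(q)$ to an integer point congruent to $(i,i^2,\dots,i^d)$ modulo $q$. An inverse-moderate relative gap remains. Any $d+1$ of the points are affinely independent, since modulo $q$ their determinant is a nonzero Vandermonde determinant. The same stability estimate shows that $O(\log N)$ bits of each real coefficient suffice. ∎

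**Observation 2.3.** *To prove Theorem 1.1, it suffices to construct, for all $k$ and $\varepsilon$, a representation with $O(N^{1+4\varepsilon})$ terms in $N^{1+4\varepsilon}\log^{O(1)}N$ time.*

Indeed, choose $C$ larger than the exponents in Lemma 2.2, and suppose there is an $O(n^{d-\eta})$-time algorithm, where we may assume $\eta\le1$. It decides $k$-SAT in time $2^{v(1+4\varepsilon)(1-\eta/d)}v^{O(1)}$. Taking $\varepsilon=\eta/(4d)$, which does not depend on $k$, contradicts SETH.

## 3 MinSum²

In this section $p=2$, and we apply Lemma 2.1 with $\rho=1$.

### 3.1 Signed terms

A *spline* is a compactly supported $C^1$ piecewise quadratic function $f$, with finitely many pieces, for which $f''/2$ takes integer values. It is a sum of functions $\pm(t-y)_+^2$, whose number is the total variation of $f''/2$. Substituting $t=\ell(a)\pm b$ gives a signed sum of terms.

**Lemma 3.1.** *Let $\Psi$ be a signed sum of terms, $m$ of them negative. There is a convex quadratic $Q_0(a)$ such that $\Psi+(m+1)b^2+Q_0(a)$ is a sum of terms, with two more summands than $\Psi$.*

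*Proof.* Since $-t_+^2+t^2=(-t)_+^2$, each negative term becomes a term when we add a square $(b-\ell_i(a))^2$. Add also $(b+\sum_i\ell_i(a))^2$, which is a sum of two terms. The added squares total $(m+1)b^2+\sum_i\ell_i^2+(\sum_i\ell_i)^2$. ∎

Lemma 2.2 can remove $Q_0$, but not the multiple of $b^2$. The valleys will cancel it.

### 3.2 Valleys

On $[-3N,3N]$ define
$$U(t)=\begin{cases}\|t\|^2 & \text{if } \|t\|\le\frac14,\\[2pt] \frac18-\left(\frac12-\|t\|\right)^2 & \text{otherwise,}\end{cases}$$
and put $U=0$ elsewhere. This function satisfies $|U'|\le\frac12$, $|U''|\le2$ and $U'^2\le4U$. For every $X>0$, the function $X^2U(t/X)$ is a spline with $\Theta(N)$ summands, whose number and signs do not depend on $X$.

Let $S\ge3$ and $Y\ge32$. Put $X_1=(S+1)Y$, $X_2=(S-1)Y$, and
$$D(a_1,b)=X_1^2\,U(a_1-b/X_1)-X_2^2\,U(a_1+b/X_2),$$
$$E(a_1,b)=D(a_1,b)+(S-2)b^2+P_2(b)-8+16(|b|-1)_+^2 .$$

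**Lemma 3.2.** *We have $E(a_1,b)\ge0$ for $|a_1|\le2N$ and all $b$. Moreover, $E(i+b/(2Y),b)=0$ for every integer $i\in[0,N]$ and every $|b|\le1$.*

*Proof.* For $|b|\le2$ we have $E=D+Sb^2+16(|b|-1)_+^2$. Suppose also that $a_1=i+\alpha$, with $i$ an integer and $|\alpha|\le1/8$. Both arguments of $U$ are then within $1/4$ of $i$, so
$$D+Sb^2=(X_1\alpha-b)^2-(X_2\alpha+b)^2+Sb^2=S\,(2Y\alpha-b)^2 .$$
This proves the second claim, and the first in this range.

For all $b$, Taylor's formula gives
$$D\ \ge\ 4SY^2U(a_1)-2SY\,U'(a_1)\,b-2b^2. \tag{1}$$
If $|b|\le2$ and $\|a_1\|\ge1/8$, then $U(a_1)\ge1/64$, and (1) yields $D+Sb^2\ge SY^2/16-2SY\ge0$.

If $|b|>2$, then (1) and $4U\ge U'^2$ yield $D\ge-(S+2)b^2$. Since $P_2\ge8$, we get $E\ge16(|b|-1)^2-4b^2\ge0$. ∎

### 3.3 The reduction

Let $e=\delta^2/2$. A *dip* is the spline
$$\psi(t)=\begin{cases}t^2-e & \text{if } |t|\le\delta/2,\\ -(\delta-|t|)_+^2 & \text{otherwise.}\end{cases}$$
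It is supported on $[-\delta,\delta]$, and its minimum is $\psi(0)=-e$.

PROCEDURE: MinSum²-INSTANCE

1. Form $\Delta(a,b)=\sum_{j}\sum_{y\in A_j}\psi(b+\langle x_j,a\rangle-y)$.
2. Let $m$ be the number of negative terms of $\Delta+D$, which does not depend on $S$ or $Y$. Put $S=m+3$ and $Y=\max(32,2T/\delta)$.
3. Apply Lemma 3.1 to $\Delta+D$, obtaining $Q_0$. Add $P_2$ and sixteen copies each of $(b-1)_+^2$ and $(-b-1)_+^2$. Call the sum $F$.
4. Put $Q=Q_0+8-(T-1)e$.

By construction,
$$F-Q=\Delta+E+(T-1)e .$$
For each $j$ the dips have disjoint supports, so together they contribute at least $-e$. If the formula is unsatisfiable, then at every point some $j$ contributes zero, by Lemma 2.1(ii). Lemma 3.2 gives $F-Q\ge0$ on $\square\times\mathbb{R}$.

If the formula is satisfiable, take $a$ and $\xi$ from Lemma 2.1(i). Set $b=\xi$ and increase $a_1$ by $b/(2Y)$. Then $E=0$, and each form $b+\langle x_j,a\rangle$ is within $1/Y$ of $A_j$. Hence $\Delta\le-Te+T/Y^2\le-Te+e/2$, and $F-Q\le-e/2$.

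So $(F,Q,e/2)$ represents the formula with $O(NM)$ terms. Observation 2.3 gives the following.

**Theorem 3.3.** *Theorem 1.1 holds for $p=2$. In particular, under SETH, for every fixed $d\ge2$ and $\eta>0$ the $d$-dimensional* MinSum² *problem cannot be solved in $O(n^{d-\eta})$ time.*

## 4 MinSum$^p$

Now let $4/3<p<2$. Lemma 3.1 is no longer available, so both the dips and the valleys must be built from positive terms. We use the parameter
$$K=\lceil M/\delta\rceil=\Theta(NM^4).$$

### 4.1 Dips

We first approximate a smooth convex function by functions $(t-y)_+^p$. We call $y$ a *knot*.

**Lemma 4.1.** *Let $u(t)=\sum_{i\ge2}u_it^i$ be a fixed series, convergent near $0$, with $u_2>0$. For every sufficiently small fixed $\rho$, there are $O(K)$ knots $y_i$ such that*
$$\sum_i(t-y_i)_+^p=Ku(t)+O(K^{-p})\qquad\text{for } t\in[\rho,5\rho].$$
*If $u=u_2t^2$, any fixed $\rho>0$ will do.*

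*Proof.* With $\mathrm B$ the beta function, put
$$f(y)=\sum_{i\ge2}\frac{u_i\,y^{i-p-1}}{\mathrm B(p+1,i-p)}.$$
Termwise integration gives $\int_0^t(t-y)^pf(y)\,dy=u(t)$. On $(0,6\rho]$, the density $f$ is $y^{1-p}$ times a function that is analytic and positive on $[0,6\rho]$.

Define $y(x)$ by $\int_0^{y(x)}f=x$. It is an analytic function of $x^\gamma$, where $\gamma=1/(2-p)\ge p$. Take as knots the numbers $y((i-\frac12)/K)$ that lie in $[0,5\rho]$.

Fix $t$. Let $g(x)=(t-y(x))_+^p$, which vanishes beyond the point $x_t$ with $y(x_t)=t$. The function $g'$ is absolutely continuous and vanishes at $0$ and $x_t$, so $\int g''=0$. For $i=2,3$ we have $g^{(i)}(x)=O(\min(x,x_t-x)^{p-i})$ on $(0,x_t)$. The error formula of the midpoint rule gives
$$\sum_i g\Big(\frac{i-1/2}{K}\Big)-K\!\int g=-\frac1{2K}\int g''(x)\Big(\|Kx\|^2-\frac1{12}\Big)dx .$$
The part of the last integral within $1/K$ of $0$ or $x_t$ is $O(K^{1-p})$. On the rest, integrate by parts. The factor in parentheses has a primitive of size $O(1/K)$, so this part is $O(K^{-1}K^{2-p})$. The total error is $O(K^{-p})$. ∎

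Moving a few of these knots produces dips.

**Lemma 4.2.** *Take the data of Lemma 2.1, and let $A'_j=3\rho+A_j$. There is a number $e$ with $K^{-p}=o(e)$, and for each $j$ a sum $W_j(t)$ of $O(K)$ functions $(t-y)_+^p$, such that $\Delta_j(t)=W_j(t)-Kt^2/(9T)$ satisfies, uniformly on $[\rho,5\rho]$:*

(i) $\Delta_j(t)\ge-e-o(e)$;

(ii) $\Delta_j(t)=-e+o(e)$ *if* $t\in A'_j$;

(iii) $\Delta_j(t)=o(e)$ *if* $\operatorname{dist}(t,A'_j)>\delta$.

*Proof.* Start with the knots and the density $f$ of Lemma 4.1 for $u=t^2/(9T)$. Consider
$$\omega(x)=\big(x-3^{-1/2}\big)_+^p+\big(x+3^{-1/2}\big)_+^p-\int_{-1}^1(x-y)_+^p\,dy .$$
This function is continuous, zero for $x\le-1$, and negative just to the right of $-1$. It is $O(x^{p-3})$ as $x\to\infty$, because the two measures involved have the same moments of orders $0,1,2$. So it has a negative global minimum, at some point $x_0$.

Put $r=\delta/\sqrt M$, $e_0=Kr^{p+1}$ and $e=-\omega(x_0)e_0$. Both $Kr$ and $\delta/r$ tend to infinity. In particular, $K^{-p}=o(e)$.

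For each $y\in A'_j$ choose $r_y=\Theta(r)$ with $Kf(y)r_y^{p+1}=e_0$. Take the knots within distance $r_y$ of $y-x_0r_y$, leaving one out if their number is odd. These sets are disjoint for different $y$. Let $\mu$ and $\sigma$ be the mean and standard deviation of the chosen knots. Move half of them to $\mu-\sigma$ and half to $\mu+\sigma$.

There are $(2+o(1))Kf(y)r_y$ chosen knots, and they are asymptotically uniform in their interval. Hence the move changes the sum by
$$e_0\Big(\omega\big(x_0+(t-y)/r_y\big)+o(1)\Big),$$
uniformly for bounded $(t-y)/r$. The move preserves the moments of orders $0,1,2$ exactly. By Taylor's formula, the change is therefore also $O(e_0(1+|t-y|/r)^{p-3})$ for all $t$. It follows that the displayed estimate is uniform in all $t$.

The elements of $A'_j$ farther than $\delta$ from $t$ contribute $O\big(e_0\sum_{i\ge1}(i\delta/r)^{p-3}\big)=o(e)$ in total, since $p<2$. At most one element is within $\delta$ of $t$. The three claims follow. ∎

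### 4.2 Valleys

We need a periodic function with very flat minima. Let $\zeta(\nu,x)$ be the Hurwitz zeta function. For $\nu\ne0,1$ and $x>0$ we use the following standard facts [5, §25.11]:
$$\zeta(\nu,x)-\zeta(\nu,x+1)=x^{-\nu},\qquad \partial_x\zeta(\nu,x)=-\nu\,\zeta(\nu+1,x),$$
and $\zeta(\nu,x)\sim x^{1-\nu}/(\nu-1)$ as $x\to\infty$. Also, $\zeta(\nu,x)>0$ for $\nu>1$, and $\zeta(\nu,\frac12)<0$ for $0<\nu<1$.

Let $Z_\nu$ be the 1-periodic function equal to $\zeta(-\nu,x)$ on $(0,1]$. Then $Z_{p-1}$ is continuous and $Z_p'=pZ_{p-1}$. For $0<h<\frac12$ define
$$U(x)=\sum_{\sigma,\tau=\pm1}\big(Z_p(\sigma x+\tau h)-Z_p(\tau h)\big),\qquad \varphi(x)=\sum_{\sigma,\tau=\pm1}\sigma\tau\,Z_{p-1}(\sigma x+\tau h).$$
This $U$ takes over the role of the function $U$ of Section 3.

**Lemma 4.3.** *There are $h\in(0,\frac12)$ and $u_*,\varphi_*>0$ such that, near $0$,*
$$U(x)=u_*x^4+O(x^6),\qquad \varphi(x)=\varphi_*x+O(x^3).$$
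*Moreover, $U(x)\ge c\|x\|^4$ for some $c>0$, and $\varphi(x)=O(\|x\|)$, for all $x$.*

*Proof.* The function $U$ is even, $\varphi$ is odd, and both are analytic away from $\pm h+\mathbb{Z}$. We have
$$U''(0)=2p(p-1)\big(\zeta(2-p,h)+\zeta(2-p,1-h)\big).$$
This tends to $+\infty$ as $h\to0$ and is negative at $h=\frac12$. Choose $h$ so that it vanishes.

Away from $\pm h+\mathbb{Z}$, the derivative $U''''$ is $p(p-1)(p-2)(p-3)$ times a sum of values of $\zeta(4-p,\cdot)$, so it is positive. This gives $u_*>0$ and $U'>0$ on $(0,h]$. By symmetry $U'(\frac12)=U'''(\frac12)=0$. Hence $U'$ is concave on $[h,\frac12]$ and positive on $[h,\frac12)$. The lower bound on $U$ follows.

Finally,
$$\varphi_*=2(p-1)\big(\zeta(2-p,h)-\zeta(2-p,1-h)\big)>0,$$
because $\zeta(2-p,\cdot)$ is strictly decreasing. The global bound on $\varphi$ follows from continuity and periodicity. ∎

These functions correspond to infinitely many knots. The next lemma reduces their number. Its weights will be turned into coordinates afterwards.

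**Lemma 4.4.** *For every constant $A$ there are $O(N)$ moderate knots $y$, each in $\pm h+\mathbb{Z}$ or below $-4N$, with moderate weights $w_y\ge1$ and numbers $g_y=O(\log N)$, such that for $|x|\le2N$,*
$$\sum_y w_y\big((x-y)_+^p+(-x-y)_+^p\big)=U(x)+q(x)+O(N^{-A}),$$
$$\sum_y g_y\big((x-y)_+^{p-1}-(-x-y)_+^{p-1}\big)=\varphi(x)+O(N^{-A}).$$
*Here $q$ is a convex quadratic with moderate coefficients, and the exponents in "moderate" may depend on $A$.*

*Proof.* Let $N'=2^i\cdot4N$, with $i=O(\log N)$ sufficiently large. First take all knots $m-h$ and $m+h$ for integers $-N'\le m\le4N$. Give them $w_y=1$, with $g_y=1$ for the first kind and $g_y=-1$ for the second. By the recurrence for $\zeta$,
$$\sum_{m\ge-N'}(x-m)_+^\nu=Z_\nu(x)+E_\nu(x),\qquad E_\nu(x)=-\zeta(-\nu,x+N'+1).$$

In the first sum of the lemma, the remainder $\sum_{\sigma,\tau}E_p(\sigma x+\tau h)$ is even, has positive second derivative, and has fourth derivative $O(N'^{\,p-3})$. So it is a convex quadratic up to $O(N^4N'^{\,p-3})$. In the second sum, the remainder $\sum_{\sigma,\tau}\sigma\tau E_{p-1}(\sigma x+\tau h)$ is a mixed second difference, of size $O(NN'^{\,p-2})$. Both errors are $O(N^{-A})$.

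It remains to thin out the knots with $m<-4N$. Split these indices into $O(\log N)$ blocks $-2l\le m<-l$, with $l\ge4N$. The knots of a block lie in $I=[-2l-\frac12,-l-\frac12]$. For $|x|\le2N$, the Taylor series of $y\mapsto(x-y)^\nu$ at the center of $I$ converges geometrically on $I$. So it suffices to reproduce, on polynomials $f$ of a suitable degree $J=\Theta(\log N)$, the two functionals
$$\mathcal L_\pm(f)=\sum_{-2l\le m<-l}\big(f(m-h)\pm f(m+h)\big).$$

Divide $I$ into $J^5$ equal parts and use their midpoints as new knots. Let $\mathcal M(f)=2lJ^{-5}\sum_yf(y)$, summed over these knots, and let $f_{\max}=\max_I|f|$. The total variation of $f$ on $I$ is at most $2Jf_{\max}$. Both $\mathcal L_+$ and $\mathcal M$ are Riemann sums for $2\int_If$. Therefore
$$|\mathcal L_+(f)-\mathcal M(f)|=O(lJ^{-4})f_{\max},\qquad |\mathcal L_-(f)|\le2Jf_{\max}.$$
Markov's inequality $\max_I|f'|\le2J^2f_{\max}/l$ shows that $|f|\ge f_{\max}/2$ at $\Omega(J^3)$ of the new knots. Hence
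$$|\mathcal L_+(f)-\mathcal M(f)|=O(J^{-2})\,\mathcal M(|f|),\qquad |\mathcal L_-(f)|\le4J\max_y|f(y)| .$$

By the finite-dimensional Hahn–Banach theorem, $\mathcal L_+(f)=\sum_y w_yf(y)$ with $w_y=2lJ^{-5}(1+O(J^{-2}))\ge1$. Likewise $\mathcal L_-(f)=\sum_y g_yf(y)$ with $\sum_y|g_y|\le4J$. These coefficients solve linear programs of polylogarithmic size, whose right-hand sides are power sums of arithmetic progressions. ∎

**Lemma 4.5.** *There is a sum $V(a_1,b)$ of $O(N)$ terms and a convex quadratic $Q_2(a_1)$, with moderate coefficients, such that $V_0=V-Q_2-\frac43Kb$ has the following properties for $|a_1|\le2N$.*

(i) *For all $b$, $\;V_0\ge-O(K)(1+|b|)^{4/3}$.*

(ii) *For $|b|\le2$, $\;V_0\ge-K|b|^{4/3}-K^{-2}$.*

(iii) *For every integer $i\in[0,N]$ and $|b|\le2$, there is an $a_1$ with $|a_1-i|\le K^{-3}$ and $V_0\le-K|b|^{4/3}+K^{-2}$.*

*Proof.* Let $w$ be large and $|g|\le cw^{1-1/p}$, for a small constant $c>0$. By continuity there are $X_+,X_-=\Theta(w^{1/p})$ with
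$$X_+^p+X_-^p=w,\qquad p\,(X_+^{p-1}-X_-^{p-1})=g .$$
Convexity in $b$ gives, for all $t$ and $b$,
$$(X_+t+b)_+^p+(X_-t-b)_+^p\ \ge\ w\,t_+^p+g\,t_+^{p-1}b. \tag{2}$$
If $|t|\ge h/2$ and $|b|\le2$, the two sides differ by $O(w^{1-2/p})$. Call the left side the *pair* $(t,w,g)$.

Let $\kappa$ be a sufficiently small fixed inverse power of $N$, and put
$$Y=\frac{K}{3u_*\kappa^4},\qquad Y'=\frac{4K}{3\varphi_*\kappa}.$$
Then apply Lemma 4.4 with $A$ so large that $(Y+Y')N^{-A}=o(K^{-2})$. Let $V$ consist of the pair $(1,Y,\frac43K)$ and, for each knot $y$, the pairs
$$(a_1-y,\;Yw_y,\;-Y'g_y)\qquad\text{and}\qquad(-a_1-y,\;Yw_y,\;Y'g_y).$$
These pairs exist if $Y'\log N=o(Y^{1-1/p})$. A small enough $\kappa$ ensures this, because $4(1-1/p)>1$ when $p>4/3$. The exponents of $\kappa$ and the constant $A$ can be chosen in terms of $p$ alone, since $K=O(N^5)$.

Put $Q_2=Yq+Y$. By (2),
$$V_0\ \ge\ YU(a_1)-Y'\varphi(a_1)\,b-o(K^{-2})(1+|b|).$$
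For $\|a_1\|\le h/2$ and $|b|\le2$, the excess in this inequality is $O(NY^{1-2/p})+o(K^{-2})$. Since $p<2$, this is $o(K^{-2})$ for small enough $\kappa$.

Write $a_1=i+\kappa\alpha$, with $i$ the nearest integer. By Lemma 4.3, for positive constants $c_1,c_2$,
$$YU(a_1)-Y'\varphi(a_1)\,b\ \ge\ K\big(c_1\alpha^4-c_2|\alpha||b|\big).$$
Minimizing over $\alpha$ proves (i). For $|b|\le2$, the right side is nonnegative unless $\alpha=O(1)$. In that range,
$$YU(a_1)-Y'\varphi(a_1)\,b=K\big(\tfrac13\alpha^4-\tfrac43\alpha b\big)+O(K\kappa^2).$$
The expression in parentheses has minimum $-|b|^{4/3}$, attained at $\alpha=b^{1/3}$. This proves (ii) and (iii). ∎

### 4.3 The reduction

Write $t=b-1$. The valleys subtract $Kb^{4/3}$, so the other terms must add the same function.

PROCEDURE: MinSum$^p$-INSTANCE

1. Let $u(t)=(1+t)^{4/3}-1-\frac43t-\frac19t^2$, for which $u_2=\frac19$. Fix a rational $\rho\le1/5$ to which Lemma 4.1 applies, and use this $\rho$ in Lemma 2.1. Let $W_0(t)$ be the sum that Lemma 4.1 gives for $u$.
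2. Construct $W_1,\dots,W_T$ and $e$ by Lemma 4.2, and $V$ and $Q_2$ by Lemma 4.5.
3. Let $W_*(t)=C_1K\big((t-3.5\rho)_+^p+(2.5\rho-t)_+^p\big)$, where $C_1$ is a large integer constant.
4. Put
$$F=V+W_0(t)+\sum_{j=1}^TW_j\big(t+\langle x_j,a\rangle\big)+W_*(t),$$
$$Q=Q_2+\frac K{9T}\sum_j\langle x_j,a\rangle^2+\frac K3-\Big(T-\frac12\Big)e .$$

Let $a\in\square$. Suppose first that $t\notin[2\rho,4\rho]$. Then $W_*(t)\ge cC_1K(1+|b|)^p$ for a constant $c>0$. All the $W_j$ are nonnegative, and $Q-Q_2=O(K)$. By Lemma 4.5(i), and since $p>4/3$, we have $F-Q\ge0$ once $C_1$ is large.

Suppose now that $t\in[2\rho,4\rho]$. The arguments of $W_0,\dots,W_T$ all lie in $[\rho,5\rho]$. Using $\sum_jx_j=0$ we obtain
$$F-Q=\big(V_0+Kb^{4/3}\big)+\sum_j\Delta_j\big(t+\langle x_j,a\rangle\big)+W_*(t)+\Big(T-\frac12\Big)e+o(e). \tag{3}$$

If the formula is unsatisfiable, apply Lemma 2.1(ii) with $\xi=t-3\rho$. By Lemma 4.2, the sum over $j$ is at least $-(T-1)e-o(e)$. By Lemma 4.5(ii), $F-Q\ge e/2-o(e)\ge0$.

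If the formula is satisfiable, take $a$ and $\xi$ from Lemma 2.1(i) and set $t=3\rho+\xi$. Then $W_*(t)=0$, and the sum over $j$ is $-Te+o(e)$. Move $a_1$ as in Lemma 4.5(iii). Each $\Delta_j$ is $O(K)$-Lipschitz, so the sum changes by $O(K^{-2})=o(e)$. Now (3) gives $F-Q\le-e/2+o(e)$.

Thus $(F,Q,e/4)$ represents the formula with $\Theta(K)=O(N^{1+4\varepsilon})$ terms. Each coefficient can be computed to $O(\log N)$ bits in amortized polylogarithmic time. This uses power series, Euler–Maclaurin summation for $\zeta$, bisection, and the linear programs of Lemma 4.4. For $x_0$, any point at which $\omega$ is within $o(1)$ of its minimum suffices. Observation 2.3 gives the following.

**Theorem 4.6.** *Theorem 1.1 holds for every rational $p$ with $4/3<p<2$.*

A routine extension of the exhaustive search of [2] matches this bound.

**Observation 4.7.** *Fix $d$, $C$ and a rational $1<p\le2$. For integer coordinates bounded by $n^C$, a hyperplane of cost at most $(1+n^{-C})\,\mathrm{opt}$ can be found in $n^d\log^{O(1)}n$ time.*

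*Proof.* Scale the normal so that it lies on one of the $2d$ facets of the cube $[-1,1]^d$. The offset may be restricted to a polynomially bounded interval. On each facet, minimize the largest violation by linear programming. Either this finds a hyperplane of cost zero, or Cramer's rule shows that $\mathrm{opt}\ge n^{-O(1)}$. So an inverse-polynomial additive error suffices.

For a large constant $A$, replace $t_+^p$ by zero for $t\le n^{-A}$, and by a Taylor polynomial of degree $O(\log n)$ on each of $O(\log n)$ dyadic intervals above that. Replace $(1+|a|^2)^{-p/2}$ by a polynomial of degree $O(\log n)$ as well. The approximate cost is then a polynomial on each cell of an arrangement of $O(n\log n)$ hyperplanes in $\mathbb{R}^d$.

Construct this arrangement [6], triangulate it, and traverse it while updating the polynomial. In fixed dimension, minimizing such a polynomial over a simplex to the required accuracy takes polylogarithmic time [3]. ∎

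We prove no lower bound for $1<p\le4/3$ or for $p>2$. In particular, we do not know whether the value $4/3$ belongs to the problem or only to our construction.

**Table 1: Summary of results, for fixed $d$.**

| Criterion | Dimension | Upper bound | Lower bound under SETH |
|---|---|---|---|
| MinSum | $d=2$ | $O(n^{4/3})$ expected [2] | not treated here |
| MinSum | $d=3$ | $O(n^{5/2}\log^6n)$ expected [2] | not treated here |
| MinSum$^p$, rational $4/3<p<2$ $(*)$ | $d\ge2$ | $n^d\log^{O(1)}n$ | $n^{d-o(1)}$ |
| MinSum² | $d\ge2$ | $O(n^d)$ [2, 11] | $n^{d-o(1)}$ |

$(*)$ Integer coordinates bounded by $n^C$ and relative error $n^{-C}$, for a sufficiently large constant $C$.

## References

[1] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

[2] B. Aronov, D. Garijo, Y. Núñez-Rodríguez, D. Rappaport, C. Seara, and J. Urrutia. Measuring the error of linear separators on linearly inseparable data. Preliminary version of [11].

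[3] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[4] L. Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. *Proc. 33rd Computational Complexity Conference*, 2018.

[5] *NIST Digital Library of Mathematical Functions.* https://dlmf.nist.gov.

[6] H. Edelsbrunner, J. O'Rourke, and R. Seidel. Constructing arrangements of lines and hyperplanes with applications. *SIAM J. Comput.*, 15, 1986, pp. 341–363.

[7] Fine-grained complexity of finding collinear points and arithmetic progressions. arXiv:2612.35694, 2026.

[8] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.*, 62, 2001, pp. 367–375.

[9] C. Knauer, S. König, and D. Werner. Fixed parameter complexity and approximability of norm maximization. arXiv:1307.6414, 2013.

[10] A. Munteanu, S. Omlor, and J. M. Phillips. Hardness of high-dimensional linear classification. *Proc. Symposium on Computational Geometry*, 2026. arXiv:2603.19061.

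[11] B. Aronov, D. Garijo, Y. Núñez-Rodríguez, D. Rappaport, C. Seara, and J. Urrutia. Minimizing the error of linear separators on linearly inseparable data. *Discrete Applied Mathematics*, 160, 2012, pp. 1441–1452.

[12] R. Williams. On the difference between closest, furthest, and orthogonal pairs: nearly-linear vs barely-subquadratic complexity. *Proc. 29th ACM–SIAM Symposium on Discrete Algorithms*, 2018.
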